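# Approximating k-Median with Center Multipliers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *$k$-median with center multipliers*, every candidate center $i$ in a metric space has its own rate $f(i)$, and a client served by $i$ pays $f(i)$ times its distance from $i$. Bartal, Charikar and Raz posed this problem in 2001 and left open whether it has a constant factor approximation. We show that it does. Our algorithm is deterministic, runs in polynomial time, opens at most $k$ centers, and has ratio $5.4+\epsilon$ for arbitrary multipliers. The ratio improves to $3+\epsilon$ when the multipliers lie in a bounded range. More generally, a constant factor is attainable whenever the triangle inequality holds in just one direction along an ordering of the centers. Under this assumption we also handle arbitrary nondecreasing loss functions, with a constant stretch in distances and a factor $1+\epsilon$ in the objective. The main ingredient is a new way of removing surplus centers.

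## 1. INTRODUCTION

The centers in a clustering or location problem are seldom interchangeable. Depots have vehicles of different speeds, and suppliers charge different rates per mile.

The basic model for this situation is $k$-MEDIAN WITH CENTER MULTIPLIERS. We are given a metric $d$ on clients and candidate centers, and a multiplier $f(i)>0$ for each candidate. We must choose a set $S$ of at most $k$ centers to minimize

$$\sum_j \min_{i\in S} f(i)\,d(i,j).$$

Bartal, Charikar and Raz [4] met these costs in their study of min-sum clustering. They showed that the facility location algorithm of Jain and Vazirani [15] keeps its ratio of 3 if it examines centers in order of increasing multiplier. They left open a constant ratio with a bound of $k$ on the number of centers. Tree embeddings [11] and dynamic programming give a ratio of $O(\log n)$, and we know of no better previous bound.

With equal multipliers this is metric $k$-median, for which constant ratios go back to [8, 15]. Li and Svensson [17] showed that a constant number of surplus centers can be removed at negligible cost. The ratio has since dropped to $2+\epsilon$ [10] and below 2 [6, 7]. A recent preprint [19] claims $1+2/e+\epsilon$, matching the lower bound of [14].

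These algorithms use the fact that either of two nearby centers can stand in for the other. With multipliers this fails, and the failure has global effects. Place centers $t=1,\dots,2k+1$ on the line at the points $K^{-3t}$, with multipliers $K^{2t}$, where $K$ is large. For $t\le 2k$, put a client of weight $K^t$ at center $t+1$. This client pays at most 1 if center $t$ or $t+1$ is open, and at least $K/2$ otherwise. The cheap solutions are therefore the vertex covers of a path. The odd centers form a cheap solution of size $k+1$, and saving a single center requires replacing all of them.

Our first result is a $(5.4+\epsilon)$-approximation for arbitrary multipliers in arbitrary metric spaces (Theorem 2). It answers the question of [4].

The second result shows that much less than a metric is needed. Call a cost matrix *one-sided* if its centers can be ordered so that the triangle inequality holds whenever a client is rerouted from a later center to an earlier one. For such costs, and for any nondecreasing losses $g_j\geq 0$, we find at most $k$ centers $S$ with

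$$\sum_j g_j\big(c(S,j)/63\big)\;\le\;(1+\epsilon)\min_{|O|\le k}\sum_j g_j\big(c(O,j)\big),$$

where $c(S,j)$ is the cost of serving $j$ from $S$ (Theorem 3). This gives constant ratios for $k$-means and for $\ell_p$ and top-$\ell$ objectives, all with multipliers. The underlying theorem covers two classical tractable cases of location theory at once: metrics and totally balanced matrices. In each of these two cases, related results without the factor $1+\epsilon$ are known; see [3, 9] and [5, 13].

We also obtain ratio $3+\epsilon$, essentially the facility location guarantee of [4], when the multipliers lie in a bounded range (Theorem 4). Finally, under the Small Set Expansion Hypothesis, one-sided $k$-median is hard to approximate within $2-\epsilon$, which separates it from the metric problem (Theorem 5).

The algorithm starts from two primal dual solutions, one too small and one too large. We merge them along a forest, opening $k+O(1)$ centers. This step is closest to the work of Mestre [18], who merged totally balanced covers along a forest with a similar tradeoff between additive and multiplicative error.

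The main step is to remove the surplus. As in [10, 17], we distinguish instances in which centers can be saved cheaply from those in which they cannot. The example above shows that the second kind cannot be repaired locally. Instead, we round a *dual* solution to about $k$ disjoint sets of centers, nearly all of which contain exactly one optimal center. After guessing the exceptions, we solve a linear program and round it so that every marginal is preserved and every remaining set is hit. No outcome can then be smaller than the average size, so all outcomes have the same size, and it is at most $k$.

## 2. PRELIMINARIES

Throughout, $n$ is the size of the input, all data are rational, and $0<\epsilon\le1$.

DEFINITION 1 ($k$-MEDIAN). *We are given candidate centers $F$, clients $j$ with weights $\omega_j\ge0$, costs $c(i,j)\ge0$, and an integer $1\le k<|F|$. For nonempty $S\subseteq F$, let $c(S,j)=\min_{i\in S}c(i,j)$ and $\mathbf{cost}(S)=\sum_j\omega_jc(S,j)$. The goal is to minimize $\mathbf{cost}(S)$ subject to $|S|\le k$. The optimum is denoted $C^*$. The instance has* center multipliers *if $c(i,j)=f(i)d(i,j)$ for a metric $d$ and a positive function $f$.*

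DEFINITION 2 (ONE-SIDED COSTS). *The costs are* one-sided *with respect to a given linear order $\preceq$ on $F$ if, for all $i'\preceq i$ and all clients $j,j'$,*

$$c(i',j)\le c(i',j')+c(i,j')+c(i,j). \tag{1}$$

With center multipliers, (1) holds whenever $f(i')\le f(i)$, as observed in [4]. Such costs are thus one-sided. It will be convenient to work with a covering problem.

DEFINITION 3 (ORDERED COVERING). *We are given linearly ordered sets $F$ of centers and $Q$ of demands, weights $w_q\ge0$, and stretches $s(i,q)\in[0,\infty]$ such that, for all $i'\preceq i$ and $q'\preceq q$,*

$$s(i',q)\le s(i',q')+s(i,q')+s(i,q). \tag{2}$$

*Let $N_\gamma(q)=\{i:s(i,q)\le\gamma\}$, and assume that every $N_1(q)$ is nonempty. Let $\mathbf{miss}_\gamma(S)$ be the total weight of the demands $q$ with $S\cap N_\gamma(q)=\emptyset$. We write $\mathrm{opt}=\min_{|S|\le k}\mathbf{miss}_1(S)$.*

When all stretches are $0$ or $\infty$, condition (2) is the standard greedy form of a totally balanced matrix [13].

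CLAIM 1. *Given one-sided costs and nondecreasing functions $g_j\ge0$, one can construct an ordered covering instance and a number $g_0\ge0$ such that, for all nonempty $S$ and all $\gamma\ge1$,*

$$\sum_jg_j\big(c(S,j)/\gamma\big)\le g_0+\mathbf{miss}_\gamma(S),$$

*with equality for $\gamma=1$.*

PROOF. Let $r_0<\dots<r_m$ be the distinct values of $c(\cdot,j)$. Client $j$ contributes $g_j(r_0)$ to $g_0$. For each $t<m$ it contributes a demand $(j,r_t)$ of weight $g_j(r_{t+1})-g_j(r_t)$. Order all demands $(j,r)$ by nondecreasing $r$. Put $s(i,(j,r))=c(i,j)/r$, where $0/0=0$ and $u/0=\infty$ for $u>0$.

Let $q'=(j',r')\preceq q=(j,r)$. If $r'>0$, then (2) follows by dividing (1) by $r\ge r'$. If $r'=0$ and the right side of (2) is finite, then $c(i',j')=c(i,j')=0$. In that case (1) gives $c(i',j)\le c(i,j)$, and (2) again holds.

Let $r_t$ be the least value that is at least $c(S,j)/\gamma$. The demands of $j$ counted in $\mathbf{miss}_\gamma(S)$ are exactly those with radii $r_0,\dots,r_{t-1}$. Their weights sum to $g_j(r_t)-g_j(r_0)$. For $\gamma=1$ we have $r_t=c(S,j)$. $\square$

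For $k$-median we take $g_j(u)=\omega_ju$, which gives

$$C^*=g_0+\mathrm{opt},\qquad \mathbf{cost}(S)\le\gamma\,\big(g_0+\mathbf{miss}_\gamma(S)\big). \tag{3}$$

The next lemma is the primal dual algorithm of [4, 15] in covering form. For totally balanced matrices it is Kolen's algorithm (see [18]). Given values $y_q$, the *load* of a center $i$ is $\sum_{q:\,i\in N_1(q)}y_q$.

LEMMA 1. *For every $\lambda\ge0$ we can find in polynomial time a set $S_\lambda$ and values $0\le y_q\le w_q$, with all loads at most $\lambda$, such that*

$$\mathbf{miss}_3(S_\lambda)+\lambda|S_\lambda|\le\sum_qy_q\le\mathrm{opt}+\lambda k .$$

PROOF. Start with $y=0$ and process the demands in increasing order. Raise $y_q$ until it equals $w_q$ or some center of $N_1(q)$ is *tight*, that is, has load $\lambda$. If $y_q<w_q$ at that point, call one such tight center the *witness* of $q$. No later demand adds to the load of the witness.

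Two centers *conflict* if both lie in some $N_1(q')$ with $y_{q'}>0$. Scan the tight centers in increasing order, and put each into $S_\lambda$ unless it conflicts with one already chosen.

Suppose $y_q<w_q$, and let $i$ be the witness of $q$. Either $i\in S_\lambda$, or $i$ conflicts with an earlier $i'\in S_\lambda$ through some $q'\preceq q$. In the latter case $s(i',q)\le3$ by (2). So every demand counted in $\mathbf{miss}_3(S_\lambda)$ has $y_q=w_q$, and it loads no center of $S_\lambda$. Every other demand with $y_q>0$ loads at most one center of $S_\lambda$. This proves the first inequality.

For the second, fix an optimal set. The demands it misses contribute at most $\mathrm{opt}$ to $\sum_q y_q$, and the others contribute at most $\lambda k$. $\square$

We scale the weights $w_q$ to be integers. If $\mathrm{opt}=0$, then Lemma 1 with $\lambda=1/(k+1)$ gives at most $k$ centers with $\mathbf{miss}_3=0$, which meets all our guarantees. So we assume $\mathrm{opt}\ge1$. We also assume that we know a power of two $U$ with $U\le\mathrm{opt}<2U$, since we can try every choice and keep the best feasible output.

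LEMMA 2. *We can find in polynomial time sets $A,B$ with $|A|\le k<|B|$, and $a,b\ge0$ with $a+b=1$, such that*

$$a|A|+b|B|=k,\qquad a\,\mathbf{miss}_3(A)+b\,\mathbf{miss}_3(B)\le(1+\epsilon)\,\mathrm{opt}.$$

PROOF. We have $S_0=F$, and $S_\lambda=\emptyset$ for $\lambda>\sum_qw_q$. Bisection gives $\lambda_1<\lambda_2\le\lambda_1+\epsilon/k$ such that $B=S_{\lambda_1}$ and $A=S_{\lambda_2}$ have the required sizes. Choose $a,b$ with $a(k-|A|)=b(|B|-k)$. By Lemma 1, the combined missed weight is at most $\mathrm{opt}+(\lambda_2-\lambda_1)a(k-|A|)\le\mathrm{opt}+\epsilon$. $\square$

## 3. A CONSTANT FACTOR APPROXIMATION

We first show how to interpolate between two vertex covers of a forest. This lets us merge the sets of Lemma 2 into a solution with $k+O(1)$ centers. We then remove the surplus centers.

### 3.1 Vertex covers of a forest

Let $m=\lceil\log_2(1+2/\epsilon)\rceil\ge2$ and $x_\epsilon=\lceil2m/\epsilon\rceil$. In particular $x_1=4$.

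LEMMA 3. *Let $T$ be a forest with vertex penalties $\pi\ge0$, and write $\ell(X)=\sum_{u\notin X}\pi(u)$. Let $A,B$ be vertex covers of $T$, and let $a,b\ge0$ with $a+b=1$. We can find in polynomial time a vertex cover $X$ with*

$$|X|\le a|A|+b|B|+x_\epsilon,\qquad \ell(X)\le(1+\epsilon)\big(a\,\ell(A)+b\,\ell(B)\big).$$

PROOF. The best cover of each size is found by dynamic programming. The state records a subtree, the number of vertices chosen in it, and whether its root is chosen. So it suffices to prove existence.

Let $\kappa=a|A|+b|B|$. Let $v$ be the least expected value of $\ell$ over distributions on covers whose expected size is at most $\kappa$. Then $v\le a\ell(A)+b\ell(B)$. By LP duality there is a $\sigma\ge0$ such that $L(X)=\ell(X)+\sigma|X|$ has minimum $L^*=v+\sigma\kappa$ over all covers. An optimal distribution is supported on minimizers of $L$, and its expected size equals $\kappa$ if $\sigma>0$.

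Take a minimizer $X_0$ with $|X_0|\le\kappa$. If $\sigma=0$, it is the required cover. Otherwise there is also a minimizer $X_1$ of size $\kappa+t$ with $t\ge0$. Since $0\le\ell(X_1)=v-\sigma t$, we have $\sigma t\le v$. If $t\le x_\epsilon$, then $X_1$ is the required cover. So assume $t>x_\epsilon$, and put $\delta=\epsilon t/2>m$.

For a vertex set $Z$, let $\phi(Z)=|Z\cap X_1|-|Z\cap X_0|$. Note that $\phi(T)\ge t$. We construct a set $Z$ with $t\le\phi(Z)\le t+\delta$, and a set $E$ of at most $m$ vertices touching every edge that leaves $Z$. If $\phi(T)\le t+\delta$, take $Z=T$.

Otherwise we use the following observation. *If $2\le\tau\le\phi(T')$ for a subforest $T'$, then some $Z'\subseteq T'$ has $\tau/2\le\phi(Z')\le\tau$, and a single vertex touches all edges of $T'$ leaving $Z'$.* To see this, join the trees of $T'$ to a dummy root. Let $z$ be a lowest vertex whose subtree has $\phi\ge\tau/2$. If the subtrees of its children total at least $\tau/2$, collect them one at a time until the total first reaches $\tau/2$. If they do not, the whole subtree of $z$ has $\phi<\tau/2+1\le\tau$, and we take it.

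Start with $\tau=t+\delta$. While $\tau>\delta$, move such a set $Z'$ from the remaining forest into $Z$, put its vertex into $E$, and subtract $\phi(Z')$ from $\tau$. Each round at least halves $\tau$, so there are at most $m$ rounds. This gives $Z$ and $E$.

Now let

$$X=(X_0\cap Z)\cup(X_1\setminus Z),\qquad X'=(X_1\cap Z)\cup(X_0\setminus Z).$$

Both $X\cup E$ and $X'\cup E$ are covers. We have $L(X)+L(X')=2L^*$ and $L(X')+\sigma m\ge L(X'\cup E)\ge L^*$. Hence $L(X)\le L^*+\sigma m$. Also $\kappa-\delta\le|X|\le\kappa$. Therefore $|X\cup E|\le\kappa+m$ and

$$\ell(X\cup E)\le\ell(X)\le v+\sigma(m+\delta)\le v+\epsilon\sigma t\le(1+\epsilon)v.\qquad\square$$

### 3.2 Merging two solutions

LEMMA 4. *Let $A,B\subseteq F$ be nonempty, and let $a,b\ge0$ with $a+b=1$. For one-sided costs we can find in polynomial time a set $S$ with $|S|\le a|A|+b|B|+x_\epsilon$ and*

$$\mathbf{cost}(S)\le\mathbf{cost}(B)+(1+\epsilon)\,a\,\big(2\,\mathbf{cost}(A)+\mathbf{cost}(B)\big). \tag{4}$$

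*With center multipliers we can instead achieve*

$$\mathbf{cost}(S)\le\mathbf{cost}(B)+(1+\epsilon)\,a\,\big(\mathbf{cost}(A)+3\,\mathbf{cost}(B)\big). \tag{5}$$

PROOF. Treat $A$ and $B$ as disjoint, using two copies of each common center. We order the copies as specified below. Every copy $i$ that has an earlier copy on the opposite side receives one of these as its parent $p(i)$. The parent edges form a forest in which both $A$ and $B$ are vertex covers.

Fix a client $j$. Let $i_A\in A$ and $i_B\in B$ be its cheapest centers, with costs $A_j$ and $B_j$. Let $i$ be the later of these two copies and $i'$ the earlier. Then $p(i)$ exists, and every vertex cover contains $i$ or $p(i)$.

For (4), order the copies consistently with $\preceq$. Let $p(i)$ be the eligible copy $h$ that minimizes $D(i,h)=\max_{j'}\big(c(h,j')-c(i,j')\big)$. By (1), $D(i,i')\le A_j+B_j$. Therefore

$$c(p(i),j)\le c(i,j)+A_j+B_j\le 2A_j+2B_j.$$

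So $j$ pays at most $B_j$ in a cover containing $i_B$, and at most $2A_j+2B_j$ in any cover. Start with $\pi=0$, and for every $j$ add $\omega_j(2A_j+B_j)$ to $\pi(i_B)$. Then every cover $X$ has $\mathbf{cost}(X)\le\mathbf{cost}(B)+\ell(X)$. Moreover $\ell(B)=0$ and $\ell(A)=2\,\mathbf{cost}(A)+\mathbf{cost}(B)$. Lemma 3 gives (4).

For (5), sort the copies by the key $f(h)$ for $h\in A$ and $2f(h)$ for $h\in B$. Let $p(i)$ be the eligible copy $h$ that minimizes $f(h)d(h,i)$. Then

$$c(p(i),j)\le f(p(i))\,d(i,j)+f(i')\,d(i',i)\le\big(f(p(i))+f(i')\big)d(i,j)+c(i',j).$$

If $i=i_B$, both multipliers in the last expression are at most $2f(i)$, and the bound is at most $4B_j+A_j$. If $i=i_A$, both are at most $f(i)/2$, and the bound is at most $A_j+B_j$. So $j$ pays at most $A_j+4B_j$ in any cover. Conclude as before, with penalties $\omega_j(A_j+3B_j)$. $\square$

### 3.3 Removing surplus centers

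The following lemma is the core of the paper. It says that either we can solve the instance with no surplus, or we can save many centers at a small price per center.

LEMMA 5. *For every ordered covering instance and every integer $M\ge1$, we can find in time $n^{O(M)}$ one of the following:*

1. *a set $S$ with $|S|\le k$ and $\mathbf{miss}_3(S)\le\mathrm{opt}$;*
2. *a set $A$ with $|A|=k-\Delta$, where $\Delta\ge M$, and $\mathbf{miss}_{27}(A)\le\Delta\cdot\mathrm{opt}/M$.*

The proof uses two rounding procedures, one for dual and one for primal solutions. Each maintains an explicit distribution on sets, initially concentrated on $\emptyset$. A step adds one element to a specified amount of probability mass. This splits at most one set of the support in two, so the support stays linear in size.

Call a set of demands a *packing* if their sets $N_3(q)$ are pairwise disjoint.

LEMMA 6. *Let $\lambda>0$ and $y\ge0$ satisfy $\sum_{q:\,i\in N_9(q)}y_q\le\lambda$ for all $i$. We can construct in polynomial time a distribution on packings $P$ with $\Pr[q\in P]=y_q/\lambda$ for all $q$.*

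PROOF. Process the demands from last to first. For the current demand $q$, let $i_0$ be the earliest center of $N_3(q)$. Suppose that a later demand $\bar q$ has a center $i\in N_3(q)\cap N_3(\bar q)$. By (2),

$$s(i_0,\bar q)\le s(i_0,q)+s(i,q)+s(i,\bar q)\le9 .$$

So $q$ and all such $\bar q$ appear in the constraint for $i_0$. The current packing therefore contains some such $\bar q$ with probability at most $1-y_q/\lambda$. Add $q$ to a mass $y_q/\lambda$ of the other packings. $\square$

In the primal procedure, each center goes to the outcomes that need it most. A similar rule is used for replica placement in [16].

LEMMA 7. *For every $z\in[0,1]^F$ we can construct in polynomial time a distribution on sets $S\subseteq F$ with $\Pr[i\in S]=z_i$ for all $i$, and*

$$\Pr[S\cap N_3(q)\ne\emptyset]\ge\min\{1,\;z(N_1(q))\}\quad\text{for all }q.$$

PROOF. Process the centers in increasing order. For the current center $i$ and a current set $S$, let $e(S)$ be the earliest demand $q'$ such that $N_1(q')$ contains both $i$ and a member of $S$. If there is none, let $e(S)=\infty$. List the sets from the latest value of $e$ to the earliest, and add $i$ to the first $z_i$ units of probability.

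Fix $q$. If no set in the final support has two members in $N_1(q)$, then $S$ meets $N_1(q)$ with probability exactly $z(N_1(q))$.

Otherwise, at some step a center $i\in N_1(q)$ was added to a set that already met $N_1(q)$. That set had $e\preceq q$. By the order of the list, so did every set that did not receive $i$. Each of those sets contains some $i'\preceq i$ with $i,i'\in N_1(q')$ for some $q'\preceq q$, and (2) gives $i'\in N_3(q)$. So after this step every set meets $N_3(q)$. $\square$

PROOF OF LEMMA 5. The stretches $s/9$ also satisfy (2). Apply Lemma 1 to them with $\lambda=U/M$. We get a set $A$, and values $y\le w$ satisfying the hypothesis of Lemma 6, such that

$$\mathbf{miss}_{27}(A)+\lambda|A|\le Y:=\sum_qy_q .$$

If $Y\le\lambda(k-M)$, then $\Delta=k-|A|\ge M$ and $\mathbf{miss}_{27}(A)\le\lambda\Delta$. This is the second outcome.

Suppose $Y>\lambda(k-M)$. Draw $P$ from Lemma 6, and fix an optimal set $O$. Let $P^+$ consist of the $q\in P$ for which $O$ meets $N_1(q)$, and let $P^-=P\setminus P^+$. Since $P$ is a packing, $|P^+|\le k$ always. Also $\mathbf E|P|>k-M$ and $\mathbf E|P^-|\le\mathrm{opt}/\lambda\le2M$. So some packing in the support satisfies

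$$|P^-|+(k-|P^+|)=2|P^-|+k-|P|\le5M .$$

For this packing, let $R$ consist of the $q\in P^+$ with $|O\cap N_3(q)|=1$. Let $Z=O\setminus\bigcup_{q\in R}N_3(q)$, so that $|R|+|Z|=|O|\le k$. Each demand in $P^+\setminus R$ accounts for at least two centers of $O$, so $|P^+\setminus R|\le k-|P^+|$. It follows that

$$|P\setminus R|\le5M,\qquad |Z|\le k-|R|\le10M.$$

We enumerate all triples $(P,R,Z)$ with $P$ in the support and $R\subseteq P$ that obey these two bounds. We keep those in which $|R|+|Z|\le k$ and $Z$ avoids $N_3(q)$ for every $q\in R$. There are $n^{O(M)}$ triples. For each we solve the linear program

$$\begin{aligned}
\min\ &\sum_qw_q\max\{0,\;1-z(N_1(q))\}\\
\text{subject to }\ &z(N_1(q))\ge1\quad(q\in R),\qquad z_i=1\quad(i\in Z),\\
&z(F)=|R|+|Z|,\qquad z\in[0,1]^F .
\end{aligned}$$

For the triple derived from $O$, the indicator vector of $O$ is feasible. So the least value found is at most $\mathrm{opt}$. Round a solution of least value by Lemma 7.

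Every set in the resulting support contains $Z$ and meets $N_3(q)$ for each $q\in R$. These sets $N_3(q)$ are disjoint from each other and from $Z$. So every outcome has size at least $|R|+|Z|$. But this is also the expected size. Hence every outcome has size exactly $|R|+|Z|\le k$.

By Lemma 7, the expected value of $\mathbf{miss}_3$ is at most the value of the program. The best set in the support gives the first outcome. $\square$

We can now prove an analogue of the reduction of Li and Svensson for one-sided costs.

THEOREM 1. *Consider $k$-median with one-sided costs. Given a solution $B$ with at most $k+h$ centers, we can find in time $n^{O((h+1)/\epsilon)}$ a solution with at most $k$ centers and cost at most*

$$\max\{3C^*,\;(1+\epsilon)\,\mathbf{cost}(B)+\epsilon C^*\}.$$

PROOF. Apply Lemma 5 with $M=\lceil108(h+5)/\epsilon\rceil$. In the first outcome we are done by (3).

In the second outcome, add an arbitrary center to $A$ if it is empty. Then $|A|\le k-\Delta+1$. By (3) and $\Delta\ge M$, we have $\mathbf{cost}(A)\le27(\Delta/M)C^*$. Merge $A$ and $B$ by (4), with accuracy parameter 1 and $a=(h+5)/\Delta$. The number of centers is at most

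$$k-a\Delta+1+h+x_1=k.$$

The cost is at most

$$(1+2a)\,\mathbf{cost}(B)+4a\,\mathbf{cost}(A)\le(1+\epsilon)\,\mathbf{cost}(B)+\frac{108(h+5)}{M}C^*.\qquad\square$$

Combining this with the merging step gives the first main result.

THEOREM 2. *There is a deterministic $(5.4+\epsilon)$-approximation algorithm for* $k$-MEDIAN WITH CENTER MULTIPLIERS *with running time $n^{O(\epsilon^{-2}\log(2/\epsilon))}$.*

PROOF. Take $A,B,a,b$ from Lemma 2, and add an arbitrary center to $A$ if it is empty. Write $C_A,C_B$ for the two costs. By (3), $aC_A+bC_B\le3(1+\epsilon)C^*$.

By (5) we get a solution with at most $k+1+x_\epsilon$ centers and cost at most $(1+\epsilon)\big(aC_A+(1+3a)C_B\big)$. We claim that

$$\min\{C_A,\;aC_A+(1+3a)C_B\}\le\tfrac95\,(aC_A+bC_B).$$

Average the two terms on the left, giving the second the weight $\mu=\min\{1,\frac{9b}{5(1+3a)}\}$. The coefficient of $C_B$ is at most $\frac95b$. The coefficient of $C_A$ is $1-\mu b$, which equals $a$ if $\mu=1$. If $\mu<1$, then

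$$\tfrac95a-(1-\mu b)=\frac{4(1-3a)^2}{5(1+3a)}\ge0 .$$

This proves the claim. So the cheaper of $A$ and the merged solution costs at most $5.4(1+\epsilon)^2C^*$. Apply Theorem 1 to it, and rescale $\epsilon$. $\square$

## 4. ARBITRARY LOSS FUNCTIONS

Lemmas 2 and 5 already apply to every ordered covering instance. Only the merging step has to be restated.

LEMMA 8. *Let $A,B\subseteq F$, let $\alpha\ge\beta\ge 1$, and let $a,b\ge0$ with $a+b=1$. We can find in polynomial time a set $S$ with $|S|\le a|A|+b|B|+x_\epsilon$ and*

$$\mathbf{miss}_{2\alpha+\beta}(S)\le(1+\epsilon)\big(a\,\mathbf{miss}_\alpha(A)+b\,\mathbf{miss}_\beta(B)\big).$$

PROOF. Use disjoint copies of $A$ and $B$, ordered consistently with $\preceq$. A copy $i\in A$ *reaches* $q$ if $s(i,q)\le\alpha$, and a copy $i\in B$ reaches $q$ if $s(i,q)\le\beta$. For each copy $i$, find the earliest demand $q_i$ reached both by $i$ and by an earlier copy on the opposite side. If it exists, make that copy the parent $p(i)$. Both $A$ and $B$ are vertex covers of the resulting forest.

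Suppose $q$ is reached by a copy from each side, and let $i$ be the later of the two. Then $q_i\preceq q$, so

$$s(p(i),q)\le s(p(i),q_i)+s(i,q_i)+s(i,q)\le2\alpha+\beta .$$

Thus every vertex cover meets $N_{2\alpha+\beta}(q)$.

If $q$ is reached from just one side, add $w_q$ to the penalty of one copy that reaches it. Let $\ell_0$ be the weight of the demands reached from neither side. Then $\mathbf{miss}_{2\alpha+\beta}(X)\le\ell_0+\ell(X)$ for every cover $X$. Also $\ell_0+\ell(A)=\mathbf{miss}_\alpha(A)$ and $\ell_0+\ell(B)=\mathbf{miss}_\beta(B)$. Apply Lemma 3. $\square$

THEOREM 3. *For every ordered covering instance we can find, in time $n^{O(\epsilon^{-2}\log(2/\epsilon))}$, a set $S$ with $|S|\le k$ and $\mathbf{miss}_{63}(S)\le(1+\epsilon)\,\mathrm{opt}$. Consequently, for one-sided costs and nondecreasing functions $g_j\ge0$, we can find at most $k$ centers $S$ with*

$$\sum_jg_j\big(c(S,j)/63\big)\le(1+\epsilon)\min_{1\le|O|\le k}\sum_jg_j\big(c(O,j)\big).$$

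PROOF. Lemmas 2 and 8, with $\alpha=\beta=3$, give a set $B$ with $|B|\le k+x_\epsilon$ and $\mathbf{miss}_9(B)\le(1+\epsilon)^2\mathrm{opt}$.

Apply Lemma 5 with $M=\lceil2x_\epsilon/\epsilon\rceil$. In the first outcome we are done. In the second, merge its set $A$ with $B$ by Lemma 8, using $\alpha=27$, $\beta=9$ and $a=2x_\epsilon/\Delta$. The result has at most $k-a\Delta+2x_\epsilon=k$ centers, and

$$\mathbf{miss}_{63}(S)\le(1+\epsilon)\big(\epsilon+(1+\epsilon)^2\big)\,\mathrm{opt}.$$

Rescaling $\epsilon$ proves the first statement. The second follows from Claim 1, after adding a center to $S$ if it is empty. $\square$

Taking $g_j(u)=u^p$ approximates the $\ell_p$ norm of the service costs within $63(1+\epsilon)$, a factor independent of $p$. The same factor holds for the sum of the $\ell$ largest service costs. Indeed, that sum equals $\min_\theta\big(\ell\theta+\sum_j\max\{0,c(S,j)-\theta\}\big)$, and we can try every cost value as $\theta$.

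Some stretch is necessary in Theorem 3. A stretch below 3 is NP-hard even for metrics, because threshold losses express the $k$-supplier problem [12].

## 5. BOUNDED MULTIPLIERS

When there are few distinct multipliers, the loss in Lemma 4 can be avoided. We move in small steps between the outputs of Lemma 1 at two nearby prices. The continuity of the dual solution and the idea of such a walk come from work on the metric case [1, 2].

LEMMA 9. *If the multipliers take $L$ distinct values, we can find in polynomial time at most $k+4L$ centers of cost at most $3C^*$.*

We first need a statement about graphs whose vertices are assigned *levels*. A set *dominates* a vertex $u$ if it contains $u$, or contains a neighbor of $u$ whose level is at most that of $u$. A *kernel* is an independent set that dominates every vertex. A greedy scan in order of level always finds a kernel.

LEMMA 10. *Let $G$ have at most $L$ levels and vertex set $H\cup H'$, where $H$ and $H'$ differ in at most one vertex. Let $K,K'$ be kernels of $G[H],G[H']$, and let $\kappa$ be an integer between $|K|$ and $|K'|$. We can find in polynomial time an independent set $S$ of size $\kappa$, and a set $E$ of at most $4L$ vertices, such that $S\cup E$ dominates $G$.*

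PROOF. We use induction on $L$; the case $L=0$ is trivial. Let $v$ be the vertex in which $H$ and $H'$ differ, if there is one. Let $V_1$ be the lowest level, and put $I=K\cap V_1$ and $I'=K'\cap V_1$.

We move an independent set $J\subseteq V_1$ from $I$ to $I'$, one vertex at a time. Each of $I,I'$ becomes a maximal independent set of $G[V_1]$ after adding at most $v$. So it suffices to move between two maximal sets. While the target has a vertex $u\notin J$, delete the neighbors of $u$ from $J$ one at a time. After each deletion, add vertices of $V_1$ not dominated by $J\cup\{u\}$, one at a time, until none remain. Finally add $u$, which makes $J$ maximal again. Vertices of the target are never deleted, so this takes polynomially many steps.

Let $R(J)$ be the set of vertices outside $V_1$ with no neighbor in $J$. Along with $J$ we move a set $R\subseteq R(J)$, also one vertex at a time. It starts at $R(I)\cap H$ and first becomes $R(I)$. After each deletion from $J$, we grow $R$ to $R(J)$. Before adding a vertex $u'$ to $J$, we shrink $R$ to $R(J\cup\{u'\})$. At the end, $R$ becomes $R(I')\cap H'$.

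At every moment, all vertices outside $R$ are dominated by $J$ together with at most four more vertices. These are $v$, $u$, the vertex deleted last, and the vertex about to be added.

Attach to each state a kernel $K_R$ of $G[R]$. Use $K\setminus V_1$ initially, and keep the same kernel in steps that change only $J$. Append a last step that only replaces the kernel by $K'\setminus V_1$. The quantity $|J|+|K_R|$ goes from $|K|$ to $|K'|$, so $\kappa$ lies between its values at two consecutive states.

If these states differ in $J$, their values differ by one, and one of them gives $S=J\cup K_R$. Otherwise they share $J$, and their sets $R,R'\subseteq R(J)$ differ in at most one vertex. Apply induction to $G[R\cup R']$ with target $\kappa-|J|$. Add $J$ to the resulting independent set, and add the four vertices to $E$. There is only one recursive call, so the time is polynomial. $\square$

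PROOF OF LEMMA 9. Let the level of a center be the rank of its multiplier. By the proof of Claim 1, inequality (2) holds whenever the level of $i'$ is at most that of $i$.

Continue the bisection of Lemma 2 until $\lambda_2-\lambda_1<2^{-|Q|}/(k+1)$. For $h=1,2$, let $y^h$ be the dual values at price $\lambda_h$, let $T_h$ be the tight centers, and let $G_h$ be the conflict graph on $T_h$. Then $B$ is a kernel of $G_1$, and $A$ is a kernel of $G_2$. The rule defining $y$ gives

$$|y_q^1-y_q^2|\le\lambda_2-\lambda_1+\sum_{q'\prec q}|y^1_{q'}-y^2_{q'}| .$$

Hence $\xi:=\sum_q|y^1_q-y^2_q|<1/(k+1)$. Let $\bar y=\min(y^1,y^2)$, and let $\bar G$ be the conflict graph of $\bar y$ on $T_1\cup T_2$.

Consider the following sequence of graphs. Starting from $G_1$, delete edges one at a time to reach $\bar G[T_1]$. Add vertices one at a time to reach $\bar G$. Then delete vertices to reach $\bar G[T_2]$, and add edges to reach $G_2$. Every graph $G$ in the sequence has three properties, for some $h\in\{1,2\}$:

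- its vertex set contains $T_h$;
- it contains every edge of $\bar G$ between its vertices;
- each of its edges is a conflict under $y^h$.

Carry out each edge change in two steps, by deleting an endpoint and then reinserting it. Choose a kernel at every step, beginning with $B$ and ending with $A$. Then $k$ lies between the sizes of two consecutive kernels. Lemma 10 gives a graph $G$ with the three properties, an independent set $S$ of size $k$, and a set $E$ of size at most $4L$ such that $S\cup E$ dominates $G$.

A demand $q$ with $y^h_q<w_q$ has a witness in $T_h$. This witness is dominated, so $S\cup E$ meets $N_3(q)$, exactly as in Lemma 1. Each center of $S$ has load at least $\lambda_1-\xi$ under $\bar y$, and no demand with $\bar y_q>0$ loads two of them. Therefore

$$\mathbf{miss}_3(S\cup E)\le\xi+\sum_q\bar y_q-k(\lambda_1-\xi)\le\mathrm{opt}+(k+1)\xi<\mathrm{opt}+1 .$$

The weights are integers, so $\mathbf{miss}_3(S\cup E)\le\mathrm{opt}$. Now apply (3). $\square$

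THEOREM 4. *Let $\Phi$ be the ratio of the largest multiplier to the smallest. There is a deterministic $(3+\epsilon)$-approximation algorithm for* $k$-MEDIAN WITH CENTER MULTIPLIERS *with running time $n^{O(\epsilon^{-2}\log(2\Phi))}$. If the multipliers take only $L$ values, time $n^{O(L/\epsilon)}$ suffices.*

PROOF. The second statement follows from Lemma 9 and Theorem 1. For the first, round the multipliers up to powers of $1+\epsilon$. This leaves $O(\epsilon^{-1}\log(2\Phi))$ values and changes costs by a factor of at most $1+\epsilon$. Rescale $\epsilon$. $\square$

In particular, ratio $3+\epsilon$ takes quasi-polynomial time when $\Phi$ is polynomially bounded.

## 6. A LOWER BOUND FOR ONE-SIDED COSTS

View each edge of a $D$-regular graph on $N$ vertices as two arcs. The Small Set Expansion Hypothesis [20] states that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish the following cases:

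- (Yes) For some set of $\delta N$ vertices, at most an $\eta$ fraction of the arcs starting in it leave it.
- (No) For every set of $\delta N$ vertices, at most an $\eta$ fraction of the arcs starting in it stay in it.

THEOREM 5. *Under this hypothesis, $k$-median with one-sided costs is NP-hard to approximate within $2-\epsilon$, for every $\epsilon>0$.*

PROOF. Fix a large integer $M$ and let $\eta=M^{-3}$. For each vertex $u$, create centers $X_{u,1},\dots,X_{u,M}$ and $Y_u$. For each arc $(u,v)$ and each $h\le M$, create a client of weight 1. Its cost is 0 at $X_{u,h}$, 1 at $Y_v$, and 2 elsewhere. Let $k=MN-(M-1)\delta N$.

Order the $X$ centers before the $Y$ centers. The left side of (1) is at most 2. If $i$ is a $Y$ center, then $c(i,j')+c(i,j)\ge2$. If $i,i'$ are distinct $X$ centers, then $c(i',j')+c(i,j')\ge2$. So the costs are one-sided.

In the Yes case, open $Y_u$ for every $u$ in the given set, and all $X_{u,h}$ for $u$ outside it. This uses $k$ centers and costs at most $(1+\eta)M\delta ND$.

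In the No case, suppose a solution opens $t$ of the $Y$ centers. It leaves $r\ge(M-1)\delta N+t$ of the $X$ centers closed, and costs at least $rD$. If $r\ge2M\delta N$, this is at least $2M\delta ND$.

Otherwise, let $W$ be the set of vertices with an open $Y$ center or a closed $X$ center. Then $|W|\le4M\delta N$. Split $W$ into at most $12M$ parts of size at most $\delta N/2$. Any two parts lie in a set of $\delta N$ vertices, so $W$ spans at most $144M^2\eta\,\delta ND$ arcs. A client of a closed $X$ center pays 2 unless its arc lies inside $W$. The cost is therefore at least

$$2rD-144M^3\eta\,\delta ND\ge(2M-146)\,\delta ND .$$

The ratio between the bounds in the two cases tends to 2 as $M$ grows. $\square$

## 7. CONCLUDING REMARKS

We have shown that $k$-median with center multipliers has a constant factor approximation. The ordered inequality (1), used in [4] for facility location, turns out to suffice under a hard bound on the number of centers, and for every nondecreasing loss.

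We have not determined the best ratio. With multipliers it lies between $1+2/e$ and $5.4$. The lower bound of Theorem 5 applies to general one-sided costs, and we do not know whether multipliers alone make $k$-median harder. A ratio of $3+\epsilon$ for arbitrary multipliers would follow from Theorem 1 if the surplus in Lemma 9 could be made independent of $L$ at a loss of $1+\epsilon$ in cost. It is also open whether Theorem 3 holds with stretch 3, or without the factor $1+\epsilon$.
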